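\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\SE}{\mathsf{SE(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}[1]{\mathrm{tr}[#1]}
\newtheorem{prop}{Proposition}

\title{A Short Stability Proof for Geometric Adaptive Tracking Control\\ of a Quadrotor UAV on $\SE$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\itshape
This paper gives a short proof of the position tracking theorem for the geometric adaptive quadrotor controller of Goodarzi, Lee and Lee. Each control loop has a Lyapunov function that is a sum of nonnegative terms, and one scalar Gr\"onwall inequality joins the two. No coupling condition on the gains and no prior bound on the position error are needed. As in the original analysis, the force uncertainty and the commanded acceleration are bounded, and we consider solutions along which the controller is defined and the computed angular velocity obeys a given bound. We prove Lyapunov stability and boundedness of the estimates. The tracking errors converge to zero with two qualifications that the original statement omits: the attitude error must not tend to a half-turn, and convergence of the angular velocity error uses a bounded moment regressor. Counterexamples show that neither qualification can be deleted.
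\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$m,\ J,\ g$ & Mass, inertia matrix, gravitational acceleration\\
$x,v\in\R^3$ & Position and velocity\\
$R\in\SO,\ \Omega\in\R^3$ & Attitude and body angular velocity\\
$f\in\R,\ M\in\R^3$ & Thrust and moment inputs\\
$\W_x,\W_R\in\R^{3\times P}$ & Force and moment regressors\\
$\theta,\ \bar\theta,\ \tilde\theta=\theta-\bar\theta$ & Unknown parameter, its estimate, estimation error\\
$\Psi\in[0,2]$ & Attitude error function\\
$s_x,s_R\in\R^3$ & Combined errors that drive the adaptive laws
\end{tabular}

\section{Introduction}

The geometric controller of Lee, Leok and McClamroch~\cite{LLM} steers a quadrotor by computing a desired force and turning the thrust axis toward it. Goodarzi, Lee and Lee added integral terms in~\cite{PID} and adaptive terms in~\cite{GLL}. The main theorem of the latter paper, \cite[Proposition 3]{GLL}, asserts Lyapunov stability, convergence of the tracking errors and boundedness of the estimation errors in position controlled flight.

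Its proof adds a translational and a rotational Lyapunov function, and estimates the sum and its derivative with eight $2\times2$ matrices. The estimates hold where the attitude error is below $90^\circ$ and the position error is below a preset bound. They also require the attitude gains to dominate the coupling between the loops. Later work on related controllers retains this scheme. The version in~\cite{L1} dispenses with the preset bound but keeps the $90^\circ$ restriction and a coupling condition, and the recent analysis in~\cite{TB} uses both a restricted domain and a coupling condition.

Another approach treats the two loops as a cascade, as was done for thrust-vectored vehicles in~\cite{RM,ILZ}. The closest argument to ours is that of Lopez~\cite{Lopez}, who uses sliding variables and measures the force error by the distance between two rotation matrices. It concerns a different, nonadaptive controller, relies on exponential convergence of the attitude, and takes boundedness of the velocity error as a premise. For the controller of~\cite{GLL}, the attitude Lyapunov inequality supplies only square integrability, and boundedness has to be proved.

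We show that square integrability suffices. The translational Lyapunov function satisfies
\[
\dot\V_1\le-\tfrac12D+C\,\Psi\,(1+\V_1)
\]
at every attitude, where $D$ is a weighted sum of the squared position and velocity errors. The attitude loop makes $\Psi$ integrable unless the attitude error tends to a half-turn. Gr\"onwall's inequality then gives both stability and convergence, however large $C$ is.

The tools are classical. Our Lyapunov functions have the form that Spong, Ortega and Kelly~\cite{SOK} used for the adaptive manipulator controller of Slotine and Li~\cite{SL}. Combining linear growth with an integrable perturbation is a standard idea for cascades~\cite{JSK,PL}; see~\cite{POM} for square integrable perturbations in adaptive control. The projection inequality is from~\cite{IS}, and the convergence criterion is the variant of Barbalat's lemma in~\cite{Tao,FW}. Each of these steps is proved below in the form in which it is used.

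The contributions are these: (i) for the unchanged controller of~\cite{GLL} and under its standing assumptions, the matrix estimates are replaced by one discriminant and one scalar differential inequality; (ii) the gain conditions reduce to one inequality for each loop, both implied by the original conditions; (iii) small and large initial attitude errors are handled by the same argument; and (iv) the convergence claim is corrected. Read literally, for every initial state with a small attitude error and every moment regressor, that claim is false. We prove it for every solution whose attitude error does not tend to a half-turn, using boundedness of the moment regressor for the angular velocity error only.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:att} and~\ref{sec:pos} state the results for the two flight modes. Section~\ref{sec:num} tests the gain conditions on the data of~\cite{GLL}, and Section~\ref{sec:counter} gives the counterexamples. The proof of the main result consists of Proposition~\ref{prop:err} and Appendices~\ref{app:att} and~\ref{app:pos}.

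\section{QUADROTOR DYNAMICS MODEL}\label{sec:model}

Let $e_1,e_2,e_3$ be the standard basis of $\R^3$. Write $\hat yz=y\times z$, and let $\vee$ be the inverse of the map $y\mapsto\hat y$. The inertia matrix $J$ is symmetric and positive definite, with largest eigenvalue $\lambda_M$. The model of~\cite{GLL} is
\begin{align}
\dot x&=v, & m\dot v&=mge_3-fRe_3+\W_x\theta_x,\label{eq:trans}\\
\dot R&=R\hat\Omega, & J\dot\Omega+\Omega\times J\Omega&=M+\W_R\theta_R.\label{eq:rot}
\end{align}
The regressors $\W_x,\W_R$ are known functions of $(x,v,R,\Omega)$, the parameters $\theta_x,\theta_R\in\R^P$ are constant, and
\begin{equation}\label{eq:bounds}
\|\W_x\|\le B_{W_x},\qquad \|\theta_x\|\le B_\theta
\end{equation}
for positive constants $B_{W_x},B_\theta$. Norms are Euclidean norms or the induced matrix norms. All gains $k_x,k_v,k_R,k_\Omega$, $c_1,c_2,\gamma_x,\gamma_R$ are positive. Solutions are locally absolutely continuous on $[0,\infty)$, and relations involving derivatives hold almost everywhere.

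\section{ATTITUDE CONTROLLED FLIGHT MODE}\label{sec:att}

\subsection{Attitude Tracking Errors}

Let $R_d(t)\in\SO$ be a command with $\dot R_d=R_d\hat\Omega_d$, where $\Omega_d$ is locally absolutely continuous and
\begin{equation}\label{eq:B2}
\|2J-\tr{J}I\|\,\|\Omega_d\|\le B_2.
\end{equation}
With $Q=R_d^TR$, the errors are
\[
\Psi=\tfrac12\tr{I-Q},\qquad e_R=\tfrac12(Q-Q^T)^\vee,\qquad e_\Omega=\Omega-Q^T\Omega_d.
\]
Thus $\Psi=0$ means $R=R_d$, and $\Psi=2$ means that $Q$ is a half-turn. The following facts are well known; see, for example,~\cite{LLM,PID}.

\begin{prop}\label{prop:err}
At every attitude,
\begin{itemize}
\item[(i)] $0\le\Psi\le2$, $\ \|e_R\|^2=\Psi(2-\Psi)\le1$, and $\|R-R_d\|^2\le2\Psi$;
\item[(ii)] $\dot Q=Q\hat e_\Omega$, $\ \dot\Psi=e_R\cdot e_\Omega$, and $\|\dot e_R\|\le\|e_\Omega\|$.
\end{itemize}
\end{prop}

\begin{proof}
Write $Q=I+\sin\phi\,\hat n+(1-\cos\phi)\hat n^2$ with $\|n\|=1$. Then $\Psi=1-\cos\phi$, $e_R=\sin\phi\,n$, and $\|(Q-I)y\|^2=2y^T(I-Q)y=2\Psi\|n\times y\|^2$. This gives (i).

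Next, $\dot Q=Q\hat\Omega-\hat\Omega_dQ=Q\hat e_\Omega$, so $\dot\Psi=-\frac12\tr{\hat e_R\hat e_\Omega}=e_R\cdot e_\Omega$. The matrix $(\dot e_R)^\wedge$ is the skew part of $Q\hat e_\Omega$, so its Frobenius norm is at most that of $\hat e_\Omega$.
\end{proof}

\subsection{Attitude Tracking Controller}

Put $\omega=Q^T\Omega_d$ and $s_R=e_\Omega+c_2e_R$. The moment and the adaptive law of~\cite{GLL} are
\begin{equation}\label{eq:M}
M=-k_Re_R-k_\Omega e_\Omega-\W_R\bar\theta_R+\omega\times J\omega+JQ^T\dot\Omega_d,
\qquad \dot{\bar\theta}_R=\gamma_R\W_R^Ts_R.
\end{equation}
We use the Lyapunov function
\begin{equation}\label{eq:V2}
\V_2=\frac12s_R\cdot Js_R+\kappa\Psi+\frac{1}{2\gamma_R}\|\tilde\theta_R\|^2,
\qquad \kappa=k_R+c_2k_\Omega.
\end{equation}

\begin{prop}[Attitude Controlled Flight Mode]\label{prop:att}
Assume \eqref{eq:B2} and
\begin{equation}\label{eq:c2}
c_2(B_2+c_2\lambda_M)^2<4k_R(k_\Omega-2c_2\lambda_M).
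\end{equation}
There is $\beta>0$, depending only on $J$, $B_2$ and the gains, such that every solution of \eqref{eq:rot}, \eqref{eq:M} satisfies
\begin{equation}\label{eq:att}
\V_2(t)+\beta\int_0^t\big(\|e_R\|^2+\|e_\Omega\|^2\big)\,d\tau\le\V_2(0).
\end{equation}
Moreover $e_R\to0$, and either $\Psi\to2$, or $\Psi\to0$ and $\int_0^\infty\Psi\,dt<\infty$. If $\W_R$ is bounded along the solution, then $e_\Omega\to0$.
\end{prop}

\begin{proof}
This is proved in Appendix~\ref{app:att}.
\end{proof}

The proposition concerns one solution at a time. It therefore also applies when the command is generated by the position loop.

\section{POSITION CONTROLLED FLIGHT MODE}\label{sec:pos}

\subsection{Position Tracking Errors}

Let $x_d(t)$ be a smooth command with
\begin{equation}\label{eq:B1}
\|-mge_3+m\ddot x_d\|\le B_1.
\end{equation}
Set $e_x=x-x_d$, $e_v=v-\dot x_d$ and $s_x=e_v+c_1e_x$. The desired force is
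\begin{equation}\label{eq:A}
A=-k_xe_x-k_ve_v-\W_x\bar\theta_x-mge_3+m\ddot x_d.
\end{equation}
The computed attitude $R_c\in\SO$ and the computed angular velocity $\Omega_c$ satisfy
\[
R_ce_3=-A/\|A\|,\qquad \dot R_c=R_c\hat\Omega_c.
\]
The choice of the heading $R_ce_1$ plays no role in the proof. From now on the attitude errors are taken with $(R_d,\Omega_d)=(R_c,\Omega_c)$.

\subsection{Position Tracking Controller}

The controller of~\cite{GLL} consists of \eqref{eq:M} and
\begin{equation}\label{eq:f}
f=-A\cdot Re_3,\qquad
\dot{\bar\theta}_x=\gamma_x(\W_x^Ts_x-\nu\bar\theta_x),\qquad
\|\bar\theta_x(0)\|\le B_\theta.
\end{equation}
The scalar $\nu$ implements the projection. It is zero if $\|\bar\theta_x\|<B_\theta$, or if $\|\bar\theta_x\|=B_\theta$ and $\bar\theta_x^T\W_x^Ts_x\le0$. Otherwise $\nu=\bar\theta_x^T\W_x^Ts_x/\|\bar\theta_x\|^2$.

By a \emph{closed-loop solution} we mean a solution of \eqref{eq:trans}, \eqref{eq:rot}, \eqref{eq:M}, \eqref{eq:f} along which $A\ne0$, $\Omega_c$ is locally absolutely continuous, and \eqref{eq:B2} holds for $\Omega_c$. The first two requirements say that the controller is defined. The third is used in~\cite{GLL} when its attitude estimate is applied to $R_c$. As in that paper, they are assumed and are not derived from the initial data.

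Stability refers to the equilibrium at which both the tracking errors and the estimation errors vanish, as it does for the Lyapunov function of~\cite{GLL}. Zero tracking error alone is in general not an equilibrium. We measure the deviation by
\[
E=\|e_x\|^2+\|e_v\|^2+\Psi+\|e_\Omega\|^2+\|\tilde\theta_x\|^2+\|\tilde\theta_R\|^2.
\]

\begin{prop}[Position Controlled Flight Mode]\label{prop:pos}
Assume \eqref{eq:bounds} and \eqref{eq:B1}, and let the gains satisfy \eqref{eq:c2} and
\begin{equation}\label{eq:c1}
mc_1<k_v.
\end{equation}
Then the following hold for all closed-loop solutions.
\begin{itemize}
\item[(i)] The equilibrium is Lyapunov stable: for each $\epsilon>0$ there is $\delta>0$, independent of the solution, such that $E(0)<\delta$ implies $E(t)<\epsilon$ for all $t\ge0$.
\item[(ii)] The estimation errors satisfy $\|\tilde\theta_x\|\le2B_\theta$ and $\|\tilde\theta_R\|^2\le2\gamma_R\V_2(0)$. Also $e_R\to0$, and $e_\Omega\to0$ if $\W_R$ is bounded along the solution.
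\item[(iii)] Either $\Psi\to2$, or $\Psi,e_x,e_v\to0$.
\end{itemize}
\end{prop}

\begin{proof}
This is proved in Appendix~\ref{app:pos}.
\end{proof}

The analysis in~\cite{GLL} takes place in a domain where $\Psi<1$. Every solution that stays in that domain falls under the second case of (iii). In that case $\W_R$ is automatically bounded along the solution if it is continuous and $x_d,\dot x_d$ are bounded, because the state is then bounded.

The first case of (iii) can also be excluded from the initial data, for initial attitude errors of any size below $180^\circ$.

\begin{prop}[Position Controlled Flight Mode with a Larger Initial Attitude Error]\label{prop:large}
Under the assumptions of Proposition~\ref{prop:pos}, suppose that a closed-loop solution satisfies
\begin{equation}\label{eq:roa}
\frac12s_R(0)\cdot Js_R(0)+\frac{1}{2\gamma_R}\|\tilde\theta_R(0)\|^2<(k_R+c_2k_\Omega)\big(2-\Psi(0)\big).
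\end{equation}
Then $\Psi,e_R,e_x,e_v\to0$, whatever the values of $e_x(0)$ and $e_v(0)$. If $\W_R$ is bounded along the solution, then also $e_\Omega\to0$.
\end{prop}

\begin{proof}
This is proved in Appendix~\ref{app:large}.
\end{proof}

Condition \eqref{eq:roa} is the adaptive counterpart of the bound on $e_\Omega(0)$ in~\cite{LLM}. For given initial errors with $\Psi(0)<2$, it holds once $k_R$ is large enough.

\subsection{Comparison with the Original Gain Conditions}

Fix $0<\psi_1<1$ and $e_{x_{\max}}>0$, and put $\alpha=\sqrt{\psi_1(2-\psi_1)}$. Proposition 3 of~\cite{GLL} assumes $\Psi(0)<\psi_1$ and
\begin{gather}
c_1<\min\left\{\frac{4k_xk_v(1-\alpha)^2}{k_v^2(1+\alpha)^2+4mk_x(1-\alpha)},\ \sqrt{\frac{k_x}{m}}\right\},\label{eq:old1}\\
c_2<\min\left\{\frac{\sqrt{k_R\lambda_m(J)}}{\lambda_M},\ \frac{4k_\Omega}{8k_R\lambda_M+(k_\Omega+B_2)^2}\right\},\label{eq:old2}\\
\lambda_m(W_2)>\frac{\|W_{12}\|^2}{4\lambda_m(W_1)}.\label{eq:old3}
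\end{gather}
Here $\lambda_m(\cdot)$ is the smallest eigenvalue, and
\begin{gather*}
W_1=\begin{bmatrix}c_1k_x(1-\alpha)&-\frac{c_1k_v}{2}(1+\alpha)\\-\frac{c_1k_v}{2}(1+\alpha)&k_v(1-\alpha)-mc_1\end{bmatrix},\qquad
W_2=\begin{bmatrix}c_2k_R&-\frac{c_2}{2}(k_\Omega+B_2)\\-\frac{c_2}{2}(k_\Omega+B_2)&k_\Omega-2c_2\lambda_M\end{bmatrix},\\
W_{12}=\begin{bmatrix}c_1(B_{W_x}B_\theta+B_1)&0\\B_{W_x}B_\theta+B_1+k_xe_{x_{\max}}&0\end{bmatrix}.
\end{gather*}

These conditions imply ours. The first bound in \eqref{eq:old1} says that $\det W_1>0$. Hence $W_1$ is positive definite, and its last diagonal entry gives \eqref{eq:c1}. Then \eqref{eq:old3} makes $W_2$ positive definite, so
\[
c_2\lambda_M<k_\Omega,\qquad c_2(B_2+k_\Omega)^2<4k_R(k_\Omega-2c_2\lambda_M),
\]
and \eqref{eq:c2} follows. Proposition~\ref{prop:pos} therefore covers every choice of gains allowed by the original theorem. Condition \eqref{eq:old2} is not used.

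\section{NUMERICAL EXAMPLE}\label{sec:num}

The simulation in~\cite{GLL} uses $m=0.755$, $k_x=6$, $k_v=3$, $k_R=0.7$, $k_\Omega=0.12$ and $c_1=c_2=0.1$, in SI units. These values cannot satisfy both \eqref{eq:old1} and \eqref{eq:old3}. For a hovering command, $\|W_{12}\|\ge B_1\ge mg>7$. Under \eqref{eq:old1} we have $0<\lambda_m(W_1)\le c_1k_x=0.6$, so the right side of \eqref{eq:old3} exceeds $20$. Its left side is at most $c_2k_R=0.07$.

The same values satisfy the conditions of Proposition~\ref{prop:pos}. Condition \eqref{eq:c1} reads $0.0755<3$. For the inertia matrix listed in~\cite{GLL}, Gershgorin's theorem gives $\lambda_M<0.057$ and $\|2J-\tr{J}I\|<0.102$. With $B_2=1.7$, the left side of \eqref{eq:c2} is below $0.292$ and the right side is above $0.304$. This allows $\|\Omega_c\|\le16\,\mathrm{rad/s}$. The rotor saturation included in that simulation lies outside both analyses.

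\section{COUNTEREXAMPLES}\label{sec:counter}

This section shows that the two qualifications in Proposition~\ref{prop:pos} cannot be deleted, even under \eqref{eq:old1}--\eqref{eq:old3}. It is not used in the proofs.

Take $m=1$, $J=I$, $k_x=1$, $k_v=2$, $\W_x=0$ and $\theta_x=\bar\theta_x=\theta_R=0$. Let $B_1=2g$, $e_{x_{\max}}=g$ and $B_2=B_{W_x}=B_\theta=1$. Fix any $\psi_1\in(0,1)$ and any $c_1$ satisfying \eqref{eq:old1}, and put
\[
k_\Omega=k,\qquad k_R=k^2,\qquad c_2=1/(4k).
\]
Condition \eqref{eq:old2} holds for $k\ge1$. As $k\to\infty$, $\lambda_m(W_2)\to\infty$ while $W_1$ and $W_{12}$ do not change, so we may fix $k$ such that \eqref{eq:old3} holds too. In both examples $A\equiv-ge_3$ and the heading is $e_1$, so $R_c\equiv I$.

\subsection{Convergence to a Half-Turn}

Let $\W_R=0$ and $\bar\theta_R=0$, and let $n$ be a unit vector at angle $1/10$ from $e_3$. For $R=\exp(\phi\hat n)$, the attitude equation becomes
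\[
\ddot\phi+k_\Omega\dot\phi+k_R\sin\phi=0.
\]
The point $(\phi,\dot\phi)=(\pi,0)$ is a hyperbolic saddle, so some solution increases to $\pi$. Its energy $\frac12\dot\phi^2+k_R(1-\cos\phi)$ decreases strictly to $2k_R$. Backward in time, $\dot\phi$ therefore stays above a positive constant, and we can shift time so that $\phi(0)=0$.

Put $b_3=Re_3$ and $F=g\big(e_3-(e_3\cdot b_3)b_3\big)$. The angle between $b_3$ and $e_3$ is at most $1/5$ and tends to $1/5$. Thus $\|F\|\le g/5$, and $F$ has a nonzero limit $F_\infty$. Define $e_x$, and then $x_d$ and $x=x_d+e_x$, by
\[
\ddot e_x+2\dot e_x+e_x=F,\qquad e_x(0)=\dot e_x(0)=0,\qquad \ddot x_d=e_x+2\dot e_x.
\]
Then $A=-ge_3$ and $\ddot x=F=ge_3-fb_3$, so this is a closed-loop solution. The functions $e_x$ and $\ddot x_d$ are the convolutions of $F$ with $te^{-t}$ and $(2-t)e^{-t}$. Hence $\|e_x\|\le g/5$ and $\|\ddot x_d\|\le3g/5$, so the command satisfies \eqref{eq:B1} strictly and stays away from free fall.

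We have $\Psi(0)=0$, yet $e_x\to F_\infty\ne0$. The hypothesis $\Psi(0)<\psi_1$ of~\cite[Proposition 3]{GLL} therefore does not ensure convergence. Choosing the time origin so that $\phi(0)=\pi/2$ gives the same conclusion for the hypothesis $1\le\Psi(0)<2$ of~\cite[Proposition 4]{GLL}.

\subsection{An Unbounded Moment Regressor}

Let $P=1$, $x=x_d=te_1$ and $R=\exp(\phi\hat e_3)$. The translational equation then holds for any $\phi$. Choose a nonzero smooth function $\chi$ supported in $(0,1)$, and set
\[
\phi(t)=\sum_{j\ge1}j^{-2}\chi\big(j^2(t-j)\big),\qquad
u=\ddot\phi+k_\Omega\dot\phi+k_R\sin\phi,\qquad s=\dot\phi+c_2\sin\phi.
\]
Both $\phi$ and $\dot\phi$ are bounded and square integrable, but $\dot\phi\not\to0$. Integrating the term $\ddot\phi s$ by parts shows that $H(t)=\int_0^tus\,d\tau$ is bounded. Choose $\eta_0^2>2\gamma_R\sup|H|$, and define
\[
\eta=\sqrt{\eta_0^2-2\gamma_RH},\qquad \W_R=\frac{u(x\cdot e_1)}{\eta(x\cdot e_1)}\,e_3.
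\]
This regressor is a smooth function of position. With $\tilde\theta_R=\eta(t)$ we have $\W_R\tilde\theta_R=ue_3$ and $\dot\eta=-\gamma_Rus/\eta$, which are the attitude equation and the adaptive law.

We obtain a closed-loop solution with $e_\Omega=\dot\phi e_3\not\to0$. Scaling down $\chi$ and $\eta_0$ keeps it as close to the equilibrium as we wish for all time.

\section{Conclusions}

Under the standing assumptions of~\cite{GLL}, the attitude loop enters the estimate for the position loop only through $\int\Psi\,dt$. This gives stability with a separate gain condition for each loop. It also gives position tracking for every closed-loop solution whose attitude error does not tend to a half-turn. The angular velocity error converges when the moment regressor is bounded along the solution.

\appendix

\section{Proof of Proposition \ref{prop:att}}\label{app:att}

Both loops use the following criterion for a locally absolutely continuous function $y$ on $[0,\infty)$:
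\begin{equation}\label{eq:barb}
y\in L^2\ \text{ and }\ \dot y\in L^\infty\quad\Longrightarrow\quad y\to0.
\end{equation}
Indeed, $\big|\frac{d}{dt}\|y\|^3\big|\le3\|y\|^2\|\dot y\|$ is integrable, so $\|y\|$ has a limit. The limit is zero because $y\in L^2$.

\subsection{Rotational Error Dynamics}

We have $\Omega=e_\Omega+\omega$ and, by Proposition~\ref{prop:err}, $\dot\omega=-e_\Omega\times\omega+Q^T\dot\Omega_d$. So \eqref{eq:rot} and \eqref{eq:M} give
\begin{equation}\label{eq:eW}
J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+\W_R\tilde\theta_R+G,
\end{equation}
where, as in~\cite{PID},
\[
G=\omega\times J\omega-\Omega\times J\Omega+J(e_\Omega\times\omega)
=\big(Je_\Omega+(2J-\tr{J}I)\omega\big)\times e_\Omega.
\]
The last equality follows from $J(y\times z)+Jy\times z+y\times Jz=\tr{J}\,y\times z$, which is immediate on an orthonormal eigenbasis of $J$. Thus $e_\Omega\cdot G=0$ and $\|G\|\le(\lambda_M\|e_\Omega\|+B_2)\|e_\Omega\|$.

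\subsection{Lyapunov Function for the Rotational Dynamics}

Differentiate \eqref{eq:V2}. The adaptive law cancels the term in $\tilde\theta_R$, and $\kappa\dot\Psi$ cancels the cross term in $-s_R\cdot(k_Re_R+k_\Omega e_\Omega)$. Using $\|e_R\|\le1$ and $\|\dot e_R\|\le\|e_\Omega\|$, we get
\begin{align*}
\dot\V_2&=-c_2k_R\|e_R\|^2-k_\Omega\|e_\Omega\|^2+c_2\,e_R\cdot G+c_2\,s_R\cdot J\dot e_R\\
&\le-c_2k_R\|e_R\|^2-(k_\Omega-2c_2\lambda_M)\|e_\Omega\|^2+c_2(B_2+c_2\lambda_M)\|e_R\|\|e_\Omega\|.
\end{align*}
By \eqref{eq:c2} this quadratic form has negative discriminant. It is therefore negative definite, which proves \eqref{eq:att}.

It follows that $e_R,e_\Omega\in L^2$, and that $s_R$, $e_\Omega$ and $\tilde\theta_R$ are bounded. Criterion \eqref{eq:barb} gives $e_R\to0$. If $\W_R$ is bounded, then so is $\dot e_\Omega$ by \eqref{eq:eW}, and $e_\Omega\to0$ as well.

Finally, $\Psi$ is continuous and $\Psi(2-\Psi)=\|e_R\|^2\to0$, so $\Psi\to2$ or $\Psi\to0$. In the second case $\Psi\le\|e_R\|^2$ for large $t$, so $\Psi$ is integrable. \qed

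\section{Proof of Proposition \ref{prop:pos}}\label{app:pos}

By \eqref{eq:f}, the derivative of $\|\bar\theta_x\|^2$ vanishes whenever $\|\bar\theta_x\|>B_\theta$. Hence $\|\bar\theta_x\|\le B_\theta$ for all time. Together with Proposition~\ref{prop:att}, this proves (ii). Moreover, $\nu\ne0$ only if $\nu>0$ and $\|\bar\theta_x\|=B_\theta\ge\|\theta_x\|$. Therefore $\nu\,\tilde\theta_x\cdot\bar\theta_x\le0$.

\subsection{Translational Error Dynamics}

Put $a=k_v-mc_1>0$, $b_3=Re_3$ and $X=A-(A\cdot b_3)b_3$. Then $-fb_3=A-X$, so \eqref{eq:trans} and \eqref{eq:A} give
\begin{equation}\label{eq:sx}
m\dot s_x=-k_xe_x-ae_v+\W_x\tilde\theta_x-X.
\end{equation}
The norm of $X$ is the distance from $A=-\|A\|R_ce_3$ to the line $\R b_3$, and this line contains $-\|A\|Re_3$. By Proposition~\ref{prop:err},
\begin{equation}\label{eq:X}
\|X\|^2\le2\Psi\|A\|^2.
\end{equation}

\subsection{Lyapunov Function for the Translational Dynamics}

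Let
\[
\V_1=\frac m2\|s_x\|^2+\frac{k_x+c_1a}{2}\|e_x\|^2+\frac{1}{2\gamma_x}\|\tilde\theta_x\|^2,
\qquad D=c_1k_x\|e_x\|^2+a\|e_v\|^2.
\]
The same two cancellations occur as for $\V_2$, and they leave
\[
\dot\V_1=-D-s_x\cdot X+\nu\,\tilde\theta_x\cdot\bar\theta_x\le-D+\|s_x\|\|X\|.
\]
The Cauchy--Schwarz inequality gives $\|s_x\|^2\le\mu D$ with $\mu=c_1/k_x+1/a$. By \eqref{eq:X}, it follows that $\|s_x\|\|X\|\le\frac12D+\mu\Psi\|A\|^2$. Since
\[
\|A\|\le k_x\|e_x\|+k_v\|e_v\|+B_{W_x}B_\theta+B_1,
\]
there is a constant $C$, independent of the solution, with $\mu\|A\|^2\le C(1+\V_1)$. Hence
\[
\dot\V_1\le-\tfrac12D+C\Psi(1+\V_1).
\]
The function $U=1+\V_1+\frac12\int_0^tD\,d\tau$ thus satisfies $\dot U\le C\Psi U$, and so
\begin{equation}\label{eq:key}
1+\V_1(t)+\frac12\int_0^tD\,d\tau\le\big(1+\V_1(0)\big)\exp\Big(C\int_0^t\Psi\,d\tau\Big).
\end{equation}

\subsection{The Complete System}

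To prove (iii), suppose that $\Psi$ does not tend to $2$. By Proposition~\ref{prop:att}, $\Psi\to0$ and the right side of \eqref{eq:key} is bounded. Thus $(e_x,s_x)\in L^2$ and $\V_1$ is bounded. Then $e_x,e_v,\tilde\theta_x,A$ and $X$ are bounded, and so is $\dot s_x$ by \eqref{eq:sx}. Criterion \eqref{eq:barb} gives $(e_x,s_x)\to0$, and hence $e_v\to0$.

To prove (i), suppose that $\V_2(0)\le\kappa$. Then $\Psi\le1$ for all time by \eqref{eq:att}. So $\Psi\le\|e_R\|^2$ and $\int_0^\infty\Psi\,dt\le\V_2(0)/\beta$. Now \eqref{eq:att} and \eqref{eq:key} give
\[
\V_1(t)+\V_2(t)\le\big(1+\V_1(0)\big)e^{C\V_2(0)/\beta}-1+\V_2(0)\qquad(t\ge0).
\]
The right side tends to zero with $\V_1(0)+\V_2(0)$. Since $\|e_R\|^2\le2\Psi$, the sum $\V_1+\V_2$ lies between two fixed positive multiples of $E$. This proves (i). \qed

\section{Proof of Proposition \ref{prop:large}}\label{app:large}

Condition \eqref{eq:roa} says that $\V_2(0)<2\kappa$. By \eqref{eq:att}, $\Psi(t)\le\V_2(0)/\kappa<2$ for all $t$. So $\Psi$ does not tend to $2$, and parts (ii) and (iii) of Proposition~\ref{prop:pos} give the result. \qed

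\end{document}
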